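\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Starlike formulas for bulk queues]{A sharp limit for starlike
Karlin--McGregor formulas in bulk queueing theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Markovian queues with single arrivals and service in batches of a
fixed size $m\ge2$, whose rates in state $n$ are within $O(\exp(-n^\beta))$ of
positive limits. We ask whether the transition probabilities have an integral
expression in terms of multi-orthogonal polynomials, with distributions
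supported on the star of the limiting queue and finitely many other points.
This holds for all such queues if and only if $\beta\ge\beta_m$, where
$\beta_m=(m+1)/(m+3)$ for $m\ne3$ and $\beta_3=4/7$. For each smaller $\beta$ we
construct a queue, with rates arbitrarily close to constant, whose resolvent
function has poles of unbounded order accumulating at the centre of the star.
\end{abstract}

\maketitle

\section{Introduction}

Queues with bulk service go back to N. Bailey \cite{B}. In \cite{F}, U. Fidalgo
studied the system $M/M(m,m)/1$, in which customers arrive one by one at rate
$\lambda>0$ and leave in groups of exactly $m$ at rate $\mu>0$. He proposed an
analogue of the formula of S. Karlin and J. McGregor \cite{KMc}, where the
spectral measure is replaced by $m$ distributions supported on a star and on
finitely many points (see also \cite{F2}). For birth and death processes, the
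classical formula allows the rates to depend on the state. Here we determine how
much of this freedom is left when $m\ge2$.

Fix $m\ge2$ and put $k=m+1$, $\omega=e^{2\pi i/k}$. In state
$n\in\mathbb Z_+=\{0,1,\dots\}$ a customer arrives at rate $\lambda_n>0$, and a
batch leaves at rate $\mu_n$, where $\mu_n>0$ for $n\ge m$ and $\mu_n=0$ for
$n<m$. We assume that, for some $\lambda,\mu,\beta>0$,
\begin{equation}\label{decay}
|\lambda_n-\lambda|+|\mu_n-\mu|=O(\exp(-n^\beta)),\qquad n\to\infty .
\end{equation}
The transition probability function is $[P_{n,r}(t)]=e^{t\A}$, where $\A$ is the
bounded operator on $\ell^\infty$ given by
\[
(\A\phi)_n=\lambda_n(\phi_{n+1}-\phi_n)+\mu_n(\phi_{n-m}-\phi_n).
\]
Define polynomials $Q_n$ and vector polynomials
$\mathbf q_r=(q_{0,r},\dots,q_{m-1,r})$ by $Q_0=1$, $q_{j,r}=\delta_{j,r}$ for
$r<m$, and
\begin{equation}\label{rec}
\begin{aligned}
(x+\lambda_n+\mu_n)Q_n&=\lambda_nQ_{n+1}+\mu_nQ_{n-m},\\
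(x+\lambda_r+\mu_r)\mathbf q_r&=\mu_{r+m}\mathbf q_{r+m}+\lambda_{r-1}\mathbf q_{r-1}.
\end{aligned}
\end{equation}
Terms with a negative index are omitted. A \emph{Karlin--McGregor formula} is an
identity
\begin{equation}\label{KM}
P_{n,r}(t)=\sum_{j=0}^{m-1}\bigl\langle\sigma_j,\;e^{xt}Q_n(x)q_{j,r}(x)\bigr\rangle,
\qquad (n,r)\in\mathbb Z_+^2,\quad t\ge0,
\end{equation}
where the $\sigma_j$ are compactly supported distributions in the plane. At
$t=0$ it is a bi-orthogonality relation. Cauchy's formula always provides
\eqref{KM} with measures on a large circle, so the point is to find a thin
support that does not separate the plane. The natural candidate is the star
\begin{equation}\label{star}
\Sigma=\bigcup_{j=0}^m\,[x_0,\;x_0+\rho\,\omega^j],\qquad x_0=-\lambda-\mu,\qquad
\rho=\frac km\,(m\mu\lambda^m)^{1/k}.
\end{equation}
We call \eqref{KM} \emph{starlike} if every $\sigma_j$ is supported on the union
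of $\Sigma$ and a finite set.

\begin{remark}
From \cite{F} we take only this form of the representation, since the explicit
statements there need amendment. The radius is given there with
$\mu\lambda^m/m$ in place of $m\mu\lambda^m$. Also, for $\lambda<m\mu$ the queue
has negative drift and is positive recurrent, contrary to the transience
asserted there. Constant rates are included in Theorem \ref{finite}.
\end{remark}

Set
\[
\kappa_m=\begin{cases}(m+1)/2,&m\ne3,\\ 4/3,&m=3,\end{cases}
\qquad
\beta_m=\frac{\kappa_m}{1+\kappa_m}=\begin{cases}(m+1)/(m+3),&m\ne3,\\ 4/7,&m=3.\end{cases}
\]

\begin{theorem}\label{finite}
If $m\ge2$ and \eqref{decay} holds with $\beta\ge\beta_m$, then the queue has a
starlike Karlin--McGregor formula.
\end{theorem}

Our main result is an example showing that no smaller exponent will do. It is
stated in terms of the resolvent functions
\[
f_j(x)=\bigl[(x-\A)^{-1}\bigr]_{0,j},\qquad |x|>\|\A\|,\quad j=0,\dots,m-1,
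\]
which continue meromorphically to $\C\setminus\Sigma$ by Lemma \ref{jost}.

\begin{theorem}\label{main}
Let $m\ge2$, $\lambda,\mu,\varepsilon>0$ and $0<\beta<\beta_m$. There are rates
satisfying \eqref{decay}, with $|\lambda_n-\lambda|<\varepsilon$ for $n\ge0$ and
$|\mu_n-\mu|<\varepsilon$ for $n\ge m$, that have the following properties.
\begin{enumerate}
\item In one of the sectors between consecutive arms of $\Sigma$, the function
$f_0$ has a sequence of poles tending to $x_0$ whose orders tend to infinity.
In this sector $|f_0(x)|\ge\exp(1/|x-x_0|)$ for all $x$ close to $x_0$.
\item If \eqref{KM} holds and $\sigma_0$ is supported in a compact set
$K\supset\Sigma$ with connected complement, then $K\setminus\Sigma$ has
non-isolated points and $K$ has box dimension $2$. In particular, there is no
starlike formula.
\end{enumerate}
For even $m$ the rates can also be taken with $\mu_n/\lambda_n=\mu/\lambda$ for
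$n\ge m$, so that the jump chain is that of $M/M(m,m)/1$.
\end{theorem}

Nothing of this kind happens for $m=1$. The spectral measure then lies on a real
segment, and it has finitely many atoms off $\Sigma$ as soon as
$\sum n(|\lambda_n-\lambda|+|\mu_n-\mu|)<\infty$; see \cite{KMc,Ge}. For
$m\ge2$, A. I. Aptekarev, V. A. Kalyagin and E. B. Saff \cite{AKS} obtained
measures on a star for recurrences with positive coefficients and a constant
main diagonal. Formulas with measures on the real line are known for banded
chains with a positive bidiagonal factorization \cite{BFM,Ma}. That hypothesis
excludes our queues, whose generators have zero diagonals inside the band.

The closest earlier results concern complex coefficients. B. S. Pavlov \cite{P}
proved that $1/2$ is the critical exponent for finiteness of the discrete
spectrum of a Schr\"odinger operator with a complex potential. The same exponent
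was found by L. Golinskii and I. Egorova \cite{GE} for complex Jacobi matrices,
and by L. Golinskii and M. Kudryavtsev \cite{GK} for complex perturbations of a
standard selfadjoint banded matrix. Quantitative bounds are in \cite{BFV}.
Theorem \ref{main} produces Pavlov's phenomenon with real positive rates and only
three nonzero diagonals. It does so with exponents above $1/2$, where the
phenomenon is impossible in those settings.

The new exponents come from the centre of the star. There the Jost function is
defined in sectors of opening $2\pi/k$, and it is easier to vanish to infinite
order in a sector than in a half-plane. Since the rates are real, vanishing in
one sector forces vanishing in the conjugate sector. Among all $m\ge2$, only for
$m=3$ does every sector share an arm with a distinct conjugate sector. This
enlarges the effective opening from $\pi/2$ to $3\pi/4$.

Section \ref{prel} contains the auxiliary results, and the two theorems are
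proved in Subsections \ref{pf1} and \ref{pf2}. The proof of Theorem \ref{finite}
follows Pavlov's quasianalyticity strategy, with an extra argument for $m=3$. The
example combines the idea of Dyn'kin's pseudoanalytic extension \cite{D} with the
$\db$ approach to scattering theory \cite{BC}. We prove the forms of these tools
that we need.

\section{Necessary preliminary results}\label{prel}

Throughout, $z=x-x_0$, the letters $c,C$ denote positive constants, and
$\e_0,\e_1,\dots$ are coordinate vectors. We write $d^2s$ for area measure and
$|E|$ for the area of $E$. Comparison with a disc centred at $t$ gives
\begin{equation}\label{rearr}
\int_E\frac{d^2s}{|s-t|}\le2\sqrt{\pi|E|}.
\end{equation}
For a bounded function $\varphi$ on a domain $\Omega\subset\{|z|<r\}$, put
$\mathcal C\varphi(z)=\pi^{-1}\int_\Omega\varphi(\zeta)(z-\zeta)^{-1}d^2\zeta$.
This function is continuous, $\db\mathcal C\varphi=\varphi$ in $\Omega$ in the
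sense of distributions, and
\begin{equation}\label{cauchy}
|\mathcal C\varphi|\le2r\sup|\varphi|.
\end{equation}

\subsection{Resolvent functions and Jost functions}

The first lemma is the usual passage to the operator moment problem; compare
\cite{Ka,F}.

\begin{lemma}\label{moments}
Formula \eqref{KM} holds if and only if
$\langle\sigma_j,(x-\cdot)^{-1}\rangle=f_j(x)$ for large $|x|$ and all $j<m$.
\end{lemma}

\begin{proof}
The second condition says that $\langle\sigma_j,x^p\rangle=[\A^p]_{0,j}$ for all
$p$. This follows from \eqref{KM} with $(n,r)=(0,j)$. Conversely, \eqref{rec}
gives by induction $\e_0^\top Q_n(\A)=\e_n^\top$ and
$\sum_jq_{j,r}(\A)\e_j=\e_r$. Hence
$\sum_j\langle\sigma_j,x^pQ_nq_{j,r}\rangle=[\A^p]_{n,r}$, and we sum the
exponential series.
\end{proof}

Put $a_n=1/\lambda_n$, $b_n=\mu_n/\lambda_n$, $a=1/\lambda$ and $b=\mu/\lambda$.
For $n\ge m$ the vector $Y_n=(Q_n,\dots,Q_{n-m})^\top$ satisfies $Y_{n+1}=M_nY_n$,
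where
\[
M_n=(1+a_nx+b_n)\,\e_0\e_0^\top-b_n\,\e_0\e_m^\top+\sum_{i=0}^{m-1}\e_{i+1}\e_i^\top .
\]
These $k\times k$ matrices are invertible. The eigenvalues of their limit $M$ are
the roots $w$ of
\begin{equation}\label{char}
z=\lambda w+\mu w^{-m},
\end{equation}
with right and left eigenvectors
\[
\mathbf r(w)=(1,w^{-1},\dots,w^{-m})^\top,\qquad
\ell(w)=(1,-bw^{-m},\dots,-bw^{-1}).
\]
The right side of \eqref{char} has $k$ simple critical points in $\C\setminus\{0\}$.
Their critical values are the points $\rho\,\omega^j$. We use the following
classical fact (\cite{SS}; see also \cite[Proposition 1]{AKS}): \emph{for
$x\notin\Sigma$, equation \eqref{char} has a simple root $w_*(x)$ whose modulus
is strictly larger than that of all the other roots.}

For $j<m$, let $Q^{[j]}$ be the sequence determined by $Q_0^{[j]}=0$ and
$(\A-x)Q^{[j]}=\e_j$. The corresponding vectors also satisfy
$Y^{[j]}_{n+1}=M_nY^{[j]}_n$ for $n\ge m$. The first nonzero term of $Q^{[j]}$ is
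$Q^{[j]}_{j+1}=1/\lambda_j$, so $Y_m,Y_m^{[0]},\dots,Y_m^{[m-1]}$ is a basis of
$\C^k$ for every $x$.

\begin{lemma}\label{jost}
Under \eqref{decay}, the Jost functions
\[
F=\lim_{n\to\infty}w_*^{-n}\ell(w_*)Y_n,\qquad
F^{[j]}=\lim_{n\to\infty}w_*^{-n}\ell(w_*)Y_n^{[j]}
\]
are holomorphic in $\C\setminus\Sigma$. Moreover $F\not\equiv0$ and
$f_j=F^{[j]}/F$.
\end{lemma}

\begin{proof}
Put $B=M/w_*$, $Z_n=w_*^{-n}Y_n$ and $\ell=\ell(w_*)$. Then
\begin{gather}
Z_n=B^{n-m}Z_m+\sum_{i=m}^{n-1}B^{n-1-i}w_*^{-1}(M_i-M)Z_i,\label{duh}\\
\ell Z_{n+1}-\ell Z_n=w_*^{-1}\ell\,(M_n-M)Z_n.\label{incr}
\end{gather}
Off $\Sigma$ the powers of $B$ converge locally uniformly to the projection
$\mathbf r\ell/(\ell\mathbf r)$, where $\mathbf r=\mathbf r(w_*)$. By Gronwall's
inequality $Z_n$ is locally bounded. Hence $\ell Z_n$ converges locally uniformly
and $w_*^{-n}Q_n\to F/(\ell\mathbf r)$. The same holds for $Q^{[j]}$.

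Let $|x|>\|\A\|$, let $\A_n$ be the leading $n\times n$ block of $\A$, and put
$\phi=(x-\A_n)^{-1}\e_j$ and $\phi_n=0$. The recurrence gives
$\phi_i+Q^{[j]}_i=\phi_0Q_i$ for $i\le n$, so $Q_n^{[j]}=\phi_0Q_n$. By the
Neumann series, $\phi_0\to f_j(x)$ as $n\to\infty$. Thus $F^{[j]}=f_jF$.

If $F(x)=0$ at such a point, the row vector
$\lim_nw_*^{N-n}\ell M_{n-1}\cdots M_N$ annihilates a basis when $N=m$. It then
vanishes for every $N$, because the $M_n$ are invertible. This is impossible,
since it tends to $\ell$ as $N\to\infty$.
\end{proof}

\subsection{On the Jost functions near the centre}

Let $\theta$ be an odd multiple of $\pi/k$. Near $z=0$ the roots of \eqref{char}
are holomorphic functions $w_j(z)$, indexed modulo $k$, with
\begin{equation}\label{roots}
w_j(0)=b^{1/k}e^{i\theta}\omega^j,\qquad w_j'(0)=\frac1{k\lambda}.
\end{equation}
Define $j^*$ by $w_{j^*}(0)=\overline{w_j(0)}$, and put
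\[
t_{ij}=w_j/w_i,\qquad t_j=t_{0j},\qquad L_j=\log|t_j|.
\]
We work in a small fixed disc $\D$ centred at $0$. By \eqref{roots} we may assume
that the $t_{ij}$, $i\ne j$, are univalent near $\overline\D$.

\begin{lemma}\label{angles}
If $\D$ is small enough, then for $1\le j\le m$ and $z\in\D$,
\[
L_j(z)=\rho_j(z)\,|z|\sin(\arg z-\theta-\pi j/k),\qquad c\le\rho_j(z)\le C.
\]
In particular, $w_*=w_0$ in $S_0=\{z\in\D\setminus\{0\}:|\arg z-\theta|<\pi/k\}$.
\end{lemma}

\begin{proof}
By \eqref{roots}, the linear part of $L_j$ is a positive multiple of
$|z|\sin(\arg z-\theta-\pi j/k)$. Reflecting both $z$ and $w$ in the line of
direction $\theta+\pi j/k$ preserves \eqref{char} and exchanges $w_0$ and $w_j$.
So $L_j$ vanishes on this line, and the claim follows by integrating the normal
derivative.
\end{proof}

Let $U$ be the matrix with columns $\mathbf r(w_j)$, and let
$W=\operatorname{diag}(w_j)$. Row $i$ of $U^{-1}$ is $\gamma_i\ell(w_i)$, where
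$\gamma_i=(1-mbw_i^{-k})^{-1}$ and $\gamma_i(0)=1/k$. Therefore
\[
U^{-1}M_nU=W+V\bigl((a_n-a,\,b_n-b)^\top\bigr),
\]
where, for a column $v\in\C^2$,
\[
[V(v)]_{i,j}=\gamma_i\,\mathbf c_jv,\qquad \mathbf c_j=(x,\;1-w_j^{-m}).
\]

Fix $d,\kappa>0$, and put $h(y)=\exp(-(d/y)^\kappa)$ for $y>0$ and $h(y)=0$ for
$y\le0$. Fix also a Borel set $E\subset\{1<|s|\le2\}$ of positive area. We
consider Borel functions $g:\C\to\C^2$ that vanish off $E$ and have
\[
\|g\|=|E|^{1/2}\sup_{s\in E}\frac{|g(s)|}{h(\log|s|)}<\infty .
\]
Let $d\nu(s)=|s|^{-2}d^2s$, a measure invariant under multiplication. We say that
$g$ \emph{represents the rates from $N$ on}, where $N\ge m$, if
$g(\bar s)=\overline{g(s)}$ and
\begin{equation}\label{tail}
v_n:=(a_{N+n}-a,\;b_{N+n}-b)^\top=\int s^{-n-1}g(s)\,d\nu(s),\qquad n\ge0.
\end{equation}
With $s_0=1$, and with the factors ordered from left to right, set
\[
K_i^{(p)}=\e_i^\top\prod_{r=1}^p\Bigl[V\bigl(g(s_r/s_{r-1})\bigr)(w_is_r-W)^{-1}\Bigr].
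\]
For $z\in\D$, $p\ge1$ and $j\ne i$, define $X_i^{(0)}=\e_i^\top$ and
\begin{align*}
X_i^{(p)}&=\int K_i^{(p)}\,d\nu(s_1)\cdots d\nu(s_p),\\
R_{ij}^{(p)}&=-\frac{\pi\,\overline{t_{ij}'}}{w_i|t_{ij}|^2}
\int K_i^{(p-1)}\,V\bigl(g(t_{ij}/s_{p-1})\bigr)\e_j\,d\nu(s_1)\cdots d\nu(s_{p-1}).
\end{align*}

\begin{proposition}\label{ext}
There is a constant $C_0$, depending only on $m,\lambda,\mu$, for which the
following statements hold in $\D$.
\begin{enumerate}
\item We have
\[
|X_i^{(p)}|\le(C_0\|g\|)^p,\qquad
|R_{ij}^{(p)}|\le(C_0\|g\|)^p\,|E|^{-1/2}\,h(\log|t_{ij}|).
\]
The corresponding multilinear bounds hold when the $p$ copies of $g$ are replaced
by different functions.
\item If $C_0\|g\|\le1/2$, put $X_i=\sum_{p\ge0}X_i^{(p)}$ and
$R_{ij}=\sum_{p\ge1}R_{ij}^{(p)}$. Then $X_i$ is continuous and
$\db X_i=\sum_{j\ne i}R_{ij}X_j$. This identity holds in each degree in $g$.
\item If in addition $g$ represents the rates from $N$ on, put
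$\Delta_i=X_iU^{-1}Y_N$ and $\widetilde\Delta=X_0U^{-1}Y_N^{[0]}$. Then
\begin{gather}
\Delta_0=\gamma_0w_0^NF,\qquad\widetilde\Delta=\gamma_0w_0^NF^{[0]}
\qquad\text{in }S_0,\label{ident}\\
\db\Delta_i=\sum_{j\ne i}R_{ij}\Delta_j,\label{dbar}\\
\Delta_{i^*}(\bar z)=\overline{\Delta_i(z)},\qquad
R_{i^*j^*}(\bar z)=\overline{R_{ij}(z)}.\label{sym}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The integrands vanish unless $1<|s_1|<|s_2|<\cdots$. For $|s'|\ge1$ and any
$t\in\C$, inequality \eqref{rearr} gives
\[
\int\frac{|g(s/s')|}{|s-t|}\,d\nu(s)
=\frac1{|s'|}\int\frac{|g(s)|}{|s-t/s'|}\,d\nu(s)\le2\sqrt\pi\,\|g\|.
\]
The diagonal entries of $(w_is-W)^{-1}$ are $w_i^{-1}(s-t_{ij})^{-1}$.
Integrating the variables one at a time, the last one first, proves the first
bound. For the second we use in addition that $h$ is nondecreasing, so that
\[
|g(t_{ij}/s_{p-1})|\le\|g\|\,|E|^{-1/2}h(\log|t_{ij}|).
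\]

(2) Replace each kernel $(s-t)^{-1}$ by $\overline{(s-t)}/\eta^2$ on
$|s-t|<\eta$. This gives a continuous function of $z$. By the estimates just
used, it tends to $X_i^{(p)}$ uniformly as $\eta\to0$. So $X_i$ is continuous.

For almost every $(s_1,\dots,s_p)$, the function $K_i^{(p)}$ is meromorphic in
$z$ and different factors have different poles. These poles are simple and lie
where $t_{ij}(z)=s_q$ for some $q$ and some $j\ne i$. The entry
$w_i^{-1}(s_q-t_{ij})^{-1}$ contributes to the $\db$ derivative a point mass with
coefficient $-\pi/(w_it_{ij}')$. Pair with a test function, integrate in the
$s_r$, and substitute
\[
s_q=t_{ij}(z),\qquad d\nu(s_q)=|t_{ij}'/t_{ij}|^2\,d^2z,\qquad
s_r=t_{ij}(z)\,s'_{r-q}\quad(r>q).
\]
Since $w_is_r=w_js'_{r-q}$, the factors after the pole give $X_j^{(p-q)}$. The
remaining factors give $R_{ij}^{(q)}$. Hence
\[
\db X_i^{(p)}=\sum_{q=1}^p\sum_{j\ne i}R_{ij}^{(q)}X_j^{(p-q)}.
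\]
The absolute bounds in (1) justify the use of Fubini's theorem and the summation
over $p$.

(3) Let $z\in S_0$. Expanding the product, we have
\[
w_0^{-n}\e_0^\top\bigl(W+V(v_{n-1})\bigr)\cdots\bigl(W+V(v_0)\bigr)
=\sum\e_0^\top\prod_{r=1}^p\bigl[V(v_{n_r})\,w_0^{-l_r-1}W^{l_r}\bigr].
\]
The sum is over $p\ge0$ and $n>n_1>\dots>n_p\ge0$, with $n_{p+1}=-1$ and
$l_r=n_r-n_{r+1}-1$. Insert \eqref{tail}, using $s_r/s_{r-1}$ as the variable for
$v_{n_r}$. The powers of these variables combine into $\prod_rs_r^{-l_r-1}$. As
$n\to\infty$, the sum over $l_r\ge0$ gives $(w_0s_r-W)^{-1}$, so the limit is
$X_0$. The convergence is absolute, because $\|W/w_0\|\le1$ in $S_0$ and
$\int|g(s)|(|s|-1)^{-1}d\nu(s)<\infty$. This proves \eqref{ident}. Equation
\eqref{dbar} follows from (2). Conjugating the defining formulas gives
\eqref{sym}, since $Y_N$ has real coefficients.
\end{proof}

\subsection{The initial rates and a flat function}

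For the example we choose $\theta$ and a pair $J$ of indices as follows.
\begin{equation}\label{table}
\begin{array}{l|ccc}
&\theta&0^*&J\\ \hline
m\text{ even}&\pi&0&\{1,m\}\\
m\ge5\text{ odd}&3\pi/k&k-3&\{1,m\}\\
m=3&\pi/4&3&\{1,2\}
\end{array}
\end{equation}
In every case $0,0^*\notin J$. Let $S$ be the complement of the union of the open
half-planes $\sin(\arg z-\theta-\pi j/k)>0$, $j\in J$. Thus $S$ is the sector
$|\arg z-\theta|\le\pi/k$ if $m\ne3$, and
\begin{equation}\label{S3}
S=\{\theta-\pi/2\le\arg z\le\theta+\pi/4\}\qquad\text{if }m=3.
\end{equation}
Its opening is $\pi/\kappa_m$. Near $0$ its bisector $\arg z=\psi$ lies in $S_0$.

\begin{lemma}\label{prefix}
With the choices \eqref{table}, there are $N\ge m$ and rates for $n<N$, within
$\varepsilon$ of the constant ones and with $b_n=b$ for $m\le n<N$, such that
$y=U^{-1}Y_N$ and $\tilde y=U^{-1}Y_N^{[0]}$ satisfy, at $z=0$,
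\[
y_0(0)=0,\qquad y_j(0)\ne0\quad(j\in J),\qquad\tilde y_0(0)\ne0.
\]
\end{lemma}

\begin{proof}
Take $\lambda_n=\lambda$ for $n<m$. At $z=0$ we have $M\e_i=\e_{i+1}$ for $i<m$
and $M\e_m=-b\,\e_0$, so $M^k=-bI$. If $b_n=b$, then
\[
M_n=M(I+s\,\e_m\e_0^\top),\qquad s=-(a_n-a)x_0/b.
\]
Consider $k$ consecutive steps of which only one is perturbed. Their product is
$-b(I+s'\e_i\e_{i+1}^\top)$. Here $i$ is any prescribed index modulo $k$,
determined by the position of the perturbed step, and $s'$ is any sufficiently
small real number. Repeating such blocks gives every real $s'$, up to a nonzero
scalar factor. Commutators then give all elementary matrices. So every element of
$SL_k(\mathbb R)$ is a multiple of an admissible product $M_{N-1}\cdots M_m$.

As $k\ge3$, this group is transitive on pairs of independent real vectors. We
send $Y_m$ and $Y_m^{[0]}$ to the independent real vectors
\[
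\sum_{j\ne0,0^*}\mathbf r(w_j(0))\qquad\text{and}\qquad
\mathbf r(w_0(0))+\mathbf r(w_{0^*}(0)).\qedhere
\]
\end{proof}

\begin{lemma}\label{flat}
Let $1<\kappa'<\kappa_m$. There are a bounded smooth function $\Theta$ on $\C$
and a number $\Lambda\ge1$ with the following properties.
\begin{enumerate}
\item $\db\Theta$ is supported in a closed cone $\Gamma$ with
$\Gamma\cap S=\{0\}$.
\item $|\Theta(z)|+|\db\Theta(z)|\le C\exp(-c|z|^{-\kappa'})$.
\item $\Theta$ has a zero of order $l$ at $2^{-l}e^{i\psi}$ for every $l\ge1$.
\item For $|z|\ge\Lambda/2$,
\[
|\Theta(z)-1|+\frac1\pi\int_\C\frac{|\db\Theta(\zeta)|}{|z-\zeta|}\,d^2\zeta\le\frac12 .
\]
\end{enumerate}
For even $m$ we also have $\Theta(\bar z)=\overline{\Theta(z)}$.
\end{lemma}

\begin{proof}
Let $S'$ be an open sector with the same bisector as $S$ and with opening
strictly between $\pi/\kappa_m$ and $\pi/\kappa'$. In $S'$ the function
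$\xi=(e^{-i\psi}z)^{-\kappa'}$ has $\operatorname{Re}\xi\ge c|\xi|$. Put
\[
\Psi=e^{-\xi}\prod_{l\ge1}\left(\frac{1-2^{-l\kappa'}\xi}{1+2^{-l\kappa'}\xi}\right)^l .
\]
Then $|\Psi|\le\exp(-c|z|^{-\kappa'})$, and $\Psi=1+O(|z|^{-\kappa'})$ at
infinity. Choose a smooth function $\eta$ of $\arg z$, symmetric about $\psi$,
equal to $1$ near the directions of $S$ and compactly supported in those of $S'$.
Choose a smooth radial function $\chi$, equal to $0$ for $|z|\le1$ and to $1$ for
$|z|\ge2$. Set $\Theta=\eta\Psi+(1-\eta)\chi$, so that
\[
\db\Theta=(\Psi-\chi)\,\db\eta+(1-\eta)\,\db\chi .
\]
Properties (1)--(3) and the symmetry follow, and smoothness at $0$ comes from
Cauchy's estimates for $\Psi$. At infinity $\db\Theta=O(|z|^{-1-\kappa'})$, so
$\db\Theta\in L^1\cap L^\infty$. The left side of (4) therefore tends to $0$ as
$z\to\infty$.
\end{proof}

\section{Proofs of Theorem \ref{finite} and Theorem \ref{main}}

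\subsection{Proof of Theorem \ref{finite}}\label{pf1}

We may assume that $\beta=\beta_m$. Put $\kappa=\kappa_m=\beta/(1-\beta)$.

Fix $x_1\in\Sigma$. Use the local parameter $\zeta$ given by $\zeta^2=x-x_1$ if
$x_1$ is a tip of the star, and by $\zeta=x-x_1$ otherwise. All roots of
\eqref{char} are holomorphic in $\zeta$ near $0$. Near $x_1$, the complement of
$\Sigma$ is parametrized by finitely many sectors with vertex $\zeta=0$, which we
call \emph{boundary sectors}. Their opening is $2\pi/k$ if $x_1=x_0$, and $\pi$
otherwise.

\begin{lemma}\label{gevrey}
In each boundary sector of small radius, $F$ and the $F^{[j]}$ are bounded, and
there are coefficients $F_q$ such that
\begin{equation}\label{expansion}
\Bigl|F-\sum_{q<p}F_q\zeta^q\Bigr|\le C^{p+1}p^{p/\kappa}|\zeta|^p,\qquad p\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Continue $w_*$ from the sector to a disc in $\zeta$. It has maximal modulus among
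the roots at $\zeta=0$. So the spectral radius of $B=M/w_*$ is $1$ in the sector
and at most $e^{C|\zeta|}$ in the disc. Unitary triangularization gives
$\|B^n\|\le C(n+1)^me^{Cn|\zeta|}$ in the disc, and the same bound without the
exponential in the sector. By \eqref{duh} and Gronwall's inequality, $Z_n$
satisfies bounds of the same form.

By \eqref{incr} we can thus write $F=\sum_{n\ge m-1}G_n$, where $G_n$ is
holomorphic and bounded by $\epsilon_n=C\exp(-n^\beta/2)$ both in the sector and
in the disc of radius $r_n=cn^{\beta-1}$, with $c$ small. The same argument
applies to $F^{[j]}$, and boundedness follows.

In the sector, $G_n$ differs from its Taylor polynomial of degree $p-1$ by at
most $3\epsilon_n(2|\zeta|/r_n)^p$. This follows from Cauchy's estimates, applied
to the tail of the series if $|\zeta|\le r_n/2$ and to the polynomial otherwise.
Since $\sum_n\epsilon_nr_n^{-p}\le C^{p+1}p^{p/\kappa}$, summing over $n$ gives
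\eqref{expansion}.
\end{proof}

\begin{proposition}\label{nonflat}
In every boundary sector some coefficient $F_q$ is nonzero.
\end{proposition}

\begin{proof}
Suppose that all the coefficients vanish. Optimizing $p$ in \eqref{expansion}
gives $|F|\le C\exp(-c|\zeta|^{-\kappa})$. Assume first that the opening is at
least $\pi/\kappa$. After a rotation, the substitution $\xi=\zeta^{-\kappa}$ gives
a holomorphic function in a half-plane that is bounded by $Ce^{-c|\xi|}$. Its
logarithmic integral on a vertical line diverges, so it vanishes identically.
This contradicts Lemma \ref{jost}.

There remains the case $m=3$, $x_1=x_0$, where $\kappa=4/3$. Since
$F(\bar x)=\overline{F(x)}$, we may assume that the sector is $S_0$ with
$\theta=\pi/4$ or $\theta=5\pi/4$. In both cases $0^*=3$.

\smallskip\noindent\emph{Step 1: representing the rates.}
Let $E=\{1<|s|\le2\}$, $h(y)=\exp(-\frac14(4y)^{-\kappa})$ and
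$d_n=\frac14(n+1)^{\beta-1}$. With $v_n=(a_{N+n}-a,b_{N+n}-b)^\top$, put
\[
g(s)=\sum_{n\ge0}\frac{v_n\,s^{n+1}}{2\pi d_n}\,\mathbf 1_{[d_n,2d_n]}(\log|s|).
\]
Then
\[
\|g\|\le C\sum_{n\ge0}(n+1)\exp\bigl(-(N+n)^\beta+\tfrac34(n+1)^\beta\bigr),
\]
which tends to $0$ as $N\to\infty$. Integration in $\arg s$ gives \eqref{tail}.
So Proposition \ref{ext} applies for large $N$, and
$|R_{0j}|+|\db\Delta_0|\le C\exp(-c|z|^{-\kappa})$ in $\D$.

The function $\Delta_0-\mathcal C\db\Delta_0$ is holomorphic in $\D$. Insert
\[
\frac1{\zeta-z}=\sum_{q<p}\frac{z^q}{\zeta^{q+1}}+\frac{z^p}{\zeta^p(\zeta-z)}
\]
in $\mathcal C\db\Delta_0$. We find that $\Delta_0$ has an expansion of the form
\eqref{expansion} in a whole disc about $0$. Its coefficients vanish by
\eqref{ident}. Hence, near $0$ and with a constant $c$ that we now fix,
\begin{equation}\label{small}
|\Delta_0|+|R_{03}|\le C\exp(-c|z|^{-\kappa}).
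\end{equation}

\smallskip\noindent\emph{Step 2: a maximum principle in the larger sector.}
Let $S$ be given by \eqref{S3}, with bisector $\psi=\theta-\pi/8$, and let
$\Omega$ be the interior of $S\cap\{|z|\le r\}$ for a small $r$. By Lemma
\ref{angles} and Proposition \ref{ext}(1), $R_{01}=R_{02}=0$ in $\Omega$. So
\eqref{dbar} and \eqref{sym} give
\[
\db\Delta_0(z)=R_{03}(z)\,\overline{\Delta_0(\bar z)},\qquad z\in\Omega .
\]
Moreover $R_{03}(z)=0$ in $\Omega$ unless $\arg z<\theta-\pi/4$. In that case
$\bar z$ lies in $\Omega$ and is closer than $z$ to the bisector.

Put $\xi=(e^{-i\psi}z)^{-\kappa}$ and $G_\tau=e^{\tau\xi}\Delta_0$ for
$\tau\ge0$. We have $\operatorname{Re}\xi=0$ on the sides of $S$, and
$\operatorname{Re}\xi(z)\le\operatorname{Re}\xi(\bar z)$ wherever
$R_{03}(z)\ne0$. Therefore, with $C$ independent of $\tau$ and $r$,
\begin{equation}\label{Gtau}
|\db G_\tau|\le Ce^{-c|\xi|}\sup_\Omega|G_\tau|.
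\end{equation}
If $G$ is continuous on $\overline\Omega$ and $\db G$ is bounded, the maximum
principle for $G-\mathcal C\db G$ and \eqref{cauchy} give
\begin{equation}\label{maxp}
\sup_\Omega|G|\le\sup_{\partial\Omega}|G|+4r\sup_\Omega|\db G|.
\end{equation}

We claim that $|G_\tau|\le C_\tau e^{-c|\xi|}$ in $\Omega$ for all
$\tau\in\frac c2\mathbb Z_+$. For $\tau=0$ this is \eqref{small}. If it holds for
$\tau-c/2$, then $G_\tau=O(e^{-c|\xi|/2})$, so $z^{-p}G_\tau$ is continuous on
$\overline\Omega$ for all $p$. By \eqref{small} and \eqref{Gtau}, both $G_\tau$
on $\partial\Omega$ and $\db G_\tau$ in $\Omega$ are $O(e^{-c|\xi|})$. Applying
\eqref{maxp} to $z^{-p}G_\tau$, we get
\[
|G_\tau(z)|\le C_\tau|z|^p\sup_{s>0}s^{-p}e^{-cs^{-\kappa}}
=C_\tau\Bigl(\frac p{ce\kappa|\xi|}\Bigr)^{p/\kappa},
\]
with $C_\tau$ independent of $p$. The choice $p=\lfloor c\kappa|\xi|\rfloor$
proves the claim.

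In particular, these $G_\tau$ are bounded. If $r$ is small enough, \eqref{Gtau}
and \eqref{maxp} now give
$\sup_\Omega|G_\tau|\le2\sup_{\partial\Omega}|G_\tau|\le C\exp(\tau r^{-\kappa})$,
with $C$ independent of $\tau$. On the bisector this reads
\[
|\Delta_0(z)|\le C\exp\bigl(\tau(r^{-\kappa}-|z|^{-\kappa})\bigr).
\]
Letting $\tau\to\infty$ and using \eqref{ident}, we see that $F$ vanishes on a
segment in $S_0$. This again contradicts Lemma \ref{jost}.
\end{proof}

By Lemma \ref{gevrey}, Proposition \ref{nonflat} and compactness, the functions
$f_j=F^{[j]}/F$ have no poles near $\Sigma$ and grow there at most like a power of
$1/\dist(x,\Sigma)$. They are holomorphic near infinity, so they have finitely
many poles. Let $K$ be the union of $\Sigma$ and these poles. For some $q$ we have
$|f_j|\le C\dist(x,K)^{-q}$ in a large disc.

A test function $\varphi$ supported in this disc and away from $K$ satisfies
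$|\varphi|\le C\|\varphi\|_{C^q}\dist(x,K)^q$. By the Hahn--Banach theorem, $f_j$
therefore extends to a distribution $\hat f_j$ on $\C$. The distribution
$\sigma_j=\pi^{-1}\db\hat f_j$ is supported on $K$. The difference
$\hat f_j-\sigma_j*(1/x)$ is entire and tends to $0$ at infinity, so it is zero.
Lemma \ref{moments} completes the proof of Theorem \ref{finite}. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf2}

Choose $1<\kappa<\kappa'<\kappa_m$ with $\beta<\kappa/(1+\kappa)$. Make the choices
\eqref{table}, and fix the objects given by Lemmas \ref{prefix} and \ref{flat}.
For a small $\delta>0$ put
\[
D=\{|z|<\delta\},\qquad\Theta_\delta(z)=\Theta(\Lambda z/\delta),\qquad
h(y)=\exp(-(\delta/y)^\kappa)\quad(y>0).
\]
We shall choose the rates from $N$ on so that $\Delta_0$ is a holomorphic multiple
of $\Theta_\delta$ in $D$. The operator $\mathcal C$ is now taken over $D$. In
Steps 1--3 all constants are independent of $\delta$.

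\smallskip\noindent\emph{Step 1: parametrizing real rates.}
Let $\mathcal U$ be the real Banach space of $m$-tuples $u=(u_1,\dots,u_m)$ of
complex Borel functions on $D$ such that
\[
|u_j(z)|\le\|u\|\,\delta^{-1}h(L_j(z)),\qquad z\in D,\quad1\le j\le m,
\]
where $\|u\|$ is the least admissible constant. For even $m$ we also require
$u_{-j}(\bar z)=\overline{u_j(z)}$. Recall that indices are taken modulo $k$.

The set $t_j(D)$ lies in a disc $D_j$ of radius $C\delta$ about $\omega^j$. These
discs are disjoint for small $\delta$. Let $E$ be the part of $D_1\cup\dots\cup D_m$
outside the closed unit disc, so that $c\delta^2\le|E|\le C\delta^2$. By
definition,
\[
R_{0j}^{(1)}(z)=\alpha_j(z)\,g(t_j(z)),\qquad
\alpha_j=-\frac{\pi\gamma_0\overline{t_j'}}{w_0|t_j|^2}\,\mathbf c_j .
\]
The row $\alpha_j(0)$ is a nonzero multiple of $(x_0,\;1+\omega^jw_0(0)/b)$. We
choose below vectors $\mathbf g_j\in\C^2$ with $\alpha_j(0)\mathbf g_j=1$. Given
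$u$, set $g_0(t_j(z))=u_j(z)\mathbf g_j$ for $z\in D$ and $1\le j\le m$, and
$g_0=0$ elsewhere.

If $m$ is even, take $\mathbf g_j$ with second coordinate zero, and put $g=g_0$.
Here $w_{-j}(\bar z)=\overline{w_j(z)}$, so $\mathbf g_{-j}=\overline{\mathbf g_j}$.

If $m$ is odd, then $w_0(0)$ is not real. So the rows $\alpha_j(0)$ and
$\overline{\alpha_{-j}(0)}$ are independent, and we can also require
$\alpha_{-j}(0)\overline{\mathbf g_j}=0$. Put $g(s)=g_0(s)+\overline{g_0(\bar s)}$.

In both cases $g$ depends real-linearly on $u$, and $g(\bar s)=\overline{g(s)}$ and
$\|g\|\le C\|u\|$. Also, for $s\in D_j$,
\begin{equation}\label{dual}
\alpha_j(0)\,g(s)=\begin{cases}u_j(z),&s=t_j(z),\ z\in D,\\ 0,&s\notin t_j(D).\end{cases}
\end{equation}

From now on $u$ lies in the ball $\mathcal B=\{\|u\|\le\sqrt\delta\}$, and we
define the rates from $N$ on by \eqref{tail}. The vectors $v_n$ are real, and
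\begin{equation}\label{vn}
|v_n|\le C\delta\sup_{y>0}\exp\bigl(-ny-(\delta/y)^\kappa\bigr)
\le C\delta\exp\bigl(-(\delta n)^{\kappa/(1+\kappa)}\bigr).
\end{equation}
For small $\delta$ the rates $\lambda_n=1/a_n$ and $\mu_n=b_n/a_n$ are therefore
positive, are within $\varepsilon$ of $\lambda$ and $\mu$, and satisfy
\eqref{decay}. For even $m$ we have $b_n=b$ for all $n\ge m$. Proposition
\ref{ext} applies, and we write $\Delta_j[u]$ and $R_{0j}[u]$ for the resulting
functions.

\smallskip\noindent\emph{Step 2: estimates.}
For a bounded continuous function $G$ on $D$ with bounded $\db G$, the function
$\Pi G=G-\mathcal C\db G$ belongs to $H^\infty(D)$. We claim that on $\mathcal B$:
\begin{enumerate}
\item[(a)] $u\mapsto\Delta_j[u]$ has Lipschitz constant $O(1)$ in the supremum
norm, and $\Delta_j[0]=y_j$;
\item[(b)] $u\mapsto(R_{0j}[u]-u_j)_{j}\in\mathcal U$ has Lipschitz constant
$O(\sqrt\delta)$, and vanishes at $u=0$;
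\item[(c)] $u\mapsto\Pi\Delta_0[u]\in H^\infty(D)$ has Lipschitz constant
$O(\sqrt\delta)$, and $\Pi\Delta_0[0]=y_0=O(\delta)$.
\end{enumerate}

Statement (a) follows from the multilinear bounds in Proposition \ref{ext}. The
same bounds show that the terms of degree $p\ge2$ contribute $O(\sqrt\delta)$ to
the Lipschitz constants in (b) and (c). In (c), the factor
$|E|^{-1/2}\le C/\delta$ in the bound for $\db X_0^{(p)}$ is cancelled by
\eqref{cauchy}. The linear term in (b) has norm $O(\delta\|u\|)$, by \eqref{dual}
and $\alpha_j(z)-\alpha_j(0)=O(\delta)$.

It remains to bound the linear term in (c). We have
\[
X_0^{(1)}y=\frac{\gamma_0(z)}{w_0(z)}\sum_{j=0}^my_j(z)
\int\frac{\mathbf c_j(z)\,g(s)}{s-t_j(z)}\,d\nu(s).
\]
Since $\int|g|\,d\nu\le C\delta\|u\|$, the term $j=0$ is $O(\delta\|u\|)$. So is
the part of the $j$th integral outside $D_j$, for $j\ne0$. In the part over $D_j$
we may evaluate $\gamma_0,w_0,y_j,\mathbf c_j$ at $0$, with an error
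$O(\delta\|u\|)$ by \eqref{rearr}. By \eqref{dual}, what is left of the $j$th term
is
\[
-\frac{y_j(0)}{\pi\,\overline{t_j'(0)}}\int_D
\frac{u_j(\zeta)\,|t_j'(\zeta)/t_j(\zeta)|^2}{t_j(\zeta)-t_j(z)}\,d^2\zeta
=y_j(0)\,\mathcal Cu_j(z)+O(\delta\|u\|).
\]
On the other hand,
\[
\mathcal C\db\bigl(X_0^{(1)}y\bigr)=\sum_{j=1}^m\mathcal C\bigl(y_jR_{0j}^{(1)}\bigr)
=\sum_{j=1}^my_j(0)\,\mathcal Cu_j+O(\delta\|u\|).
\]
The main terms cancel, so $\Pi(X_0^{(1)}y)=O(\delta\|u\|)$. This proves (c).

\smallskip\noindent\emph{Step 3: the fixed point.}
Consider the operator $TH=\Pi(H\Theta_\delta)$ on $H^\infty(D)$. The expression in
Lemma \ref{flat}(4) is invariant under rescaling, so
$|TH-H|\le\frac12\|H\|_\infty$ for $\delta/2\le|z|<\delta$. By the maximum
principle $\|T-I\|\le1/2$, and hence $\|T^{-1}\|\le2$. Put
\begin{equation}\label{H}
H[u]=T^{-1}\Pi\Delta_0[u].
\end{equation}
By (c), this map has Lipschitz constant $O(\sqrt\delta)$ and size $O(\delta)$ on
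$\mathcal B$.

The set $\Gamma\setminus\{0\}$ is covered by the two open half-planes used to
define $S$. Let $\eta_j(\arg z)$, $j\in J$, be a continuous partition of unity on
it, with each $\eta_j$ compactly supported in the directions of the $j$th
half-plane. For even $m$ take $\eta_m(\bar z)=\eta_1(z)$. By Lemma \ref{angles},
$L_j\ge c|z|$ on the support of $\eta_j$. Since $\kappa<\kappa'$, we obtain
\begin{equation}\label{source}
|\eta_j\,\db\Theta_\delta|\le C\delta^{-1}\eta_j\exp\bigl(-c(\delta/|z|)^{\kappa'}\bigr)
\le C\delta^{-1}h(L_j)\qquad\text{in }D.
\end{equation}
By (a) and Lemma \ref{prefix}, $|\Delta_j[u]|\ge c$ in $D$ for $j\in J$. Define
\[
\Phi(u)_j=u_j-R_{0j}[u]+
\begin{cases}\eta_j\,H[u]\,\db\Theta_\delta\big/\Delta_j[u],&j\in J,\\ 0,&j\notin J.\end{cases}
\]
For even $m$, the symmetry required in $\mathcal U$ is preserved because of
\eqref{sym} and the symmetry of $\Theta$. By (a), (b) and \eqref{source}, the map
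$\Phi:\mathcal B\to\mathcal U$ has Lipschitz constant $O(\sqrt\delta)$, and
$\|\Phi(0)\|=O(\delta)$. For small $\delta$ it is a contraction of $\mathcal B$.

Let $u$ be its fixed point and put $H=H[u]$. By \eqref{dbar},
\[
\db\Delta_0=\sum_{j=1}^mR_{0j}\Delta_j=\sum_{j\in J}\eta_jH\,\db\Theta_\delta
=\db(H\Theta_\delta).
\]
By \eqref{H} we also have $\Pi\Delta_0=\Pi(H\Theta_\delta)$. Together these give
\[
\Delta_0=H\Theta_\delta\qquad\text{in }D.
\]

\smallskip\noindent\emph{Step 4: conclusion.}
In $D$ we have $\widetilde\Delta=\tilde y_0(0)+O(\sqrt\delta)$. Fix $\delta$ so
small that this function is bounded away from zero and the previous steps apply.
By Lemma \ref{jost} and \eqref{ident}, $H\not\equiv0$ and
\[
f_0(x)=\frac{\widetilde\Delta(z)}{H(z)\,\Theta_\delta(z)},\qquad z\in S_0\cap D.
\]
Since $H$ is bounded, Lemma \ref{flat} shows that $f_0$ has a pole of order at
least $l$ at $z=2^{-l}\delta e^{i\psi}/\Lambda$ for every $l\ge1$. It also shows
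that $|f_0|\ge c\exp(c|z|^{-\kappa'})$ in $S_0\cap D$. As $\kappa'>1$, this proves
assertion (1).

Now let $\sigma_0$ and $K$ be as in assertion (2). Being compactly supported,
$\sigma_0$ has some finite order $q$. Since $\C\setminus K$ is connected and
disjoint from $\Sigma$, Lemma \ref{moments} gives
$f_0(x)=\langle\sigma_0,(x-\cdot)^{-1}\rangle$ throughout $\C\setminus K$. Cutting
off the kernel smoothly in the disc of radius $\frac12\dist(x,K)$ about $x$, we
get
\[
|f_0(x)|\le C\dist(x,K)^{-q-1},\qquad x\notin K,\quad z\in D.
\]
So every pole of $f_0$ belongs to $K$, and the poles found above are not isolated
in $K$ when $l>q+1$.

Finally, by (1), for every small $r$ all points $x$ with $z\in S_0$ and $|z|<r$
lie within $\epsilon=C\exp(-1/((q+1)r))$ of $K$. Comparing areas, we need at least
$cr^2\epsilon^{-2}$ discs of radius $\epsilon$ to cover $K$. Since $r$ is
comparable to $1/\log(1/\epsilon)$, the box dimension of $K$ is $2$. This
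completes the proof of Theorem \ref{main}. \qed

\end{document}
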